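# When the Direction of Selection Point Identifies Treatment Effects

Claude

*Autonomous unpublished manuscript*

**Abstract**

Knowing the direction of selection bias is usually thought to give only a one-sided bound on a treatment effect. We study what it gives when the direction is known in every subgroup that a random forest can form. Assume overlap and bounded conditional means, and suppose that the bias takes both signs. Then its signs confine the whole conditional average treatment effect function to a line. Under a rank condition on the observed distribution they identify this function exactly, unless it belongs to an explicit two-parameter family. Under the same conditions, bounds that take their direction from an observed mean difference of varying sign hold in all these subgroups if and only if the conditional average effect is zero. In smooth, nondegenerate models with at least two covariates, arbitrarily small leaves of single trees generically identify the effect near a point where the direction switches. We also characterize the models in which the direction is unknown, and derive the sharp bound when it is the same in every subgroup.

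**Keywords:** Partial identification, Monotone treatment selection, Random forests.

**JEL classification:** C14, C21

## 1. Introduction

Researchers are often more willing to state the sign of a selection bias than its size. If participants in a program would have done better than nonparticipants under either treatment, the observed difference in means overstates the effect. This is the monotone treatment selection assumption of Manski and Pepper (2000). It is attractive because it seems to say so little.

Nareklishvili (2022) combines this assumption with random forests. The forest searches for subgroups, and the direction of selection may differ between them. In each subgroup the direction is set to the sign of the observed difference in means. Since subgroups are chosen after the data are seen, a guarantee that does not depend on the outcome of the search needs the direction to be right in every subgroup that could be returned.

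This paper determines what such an assumption identifies. We assume overlap and bounded conditional means throughout, and all results concern the population distribution.

The first contribution is that signs determine magnitudes. Suppose the bias is positive in one forest-weighted subgroup and negative in another. Then its signs across all such subgroups leave at most one free parameter in the conditional average treatment effect function. Under a rank condition, and outside one explicit family of functions, they leave none (Theorem 5.1). This holds for every rule that assigns directions, and it needs no instrument, smoothness or functional form. In the point-identified case the conclusion is stable under small violations, and twelve suitable subgroups bound the average effect as tightly as desired if effects have a known bound (Theorem 5.2). If the observed difference takes both signs, the function identified by the rule of Nareklishvili (2022) is zero (Corollary 5.3).

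The reason is simple to describe. Between a positively and a negatively selected subgroup lies one with no bias, where the effect equals the observed difference. Effects aggregate linearly, but differences in means do not. The unbiased subgroups therefore form a curved surface, and a linear function is determined by its values on a curved surface.

The second contribution concerns single trees, whose leaves are boxes and cannot be mixed. We take a smooth model with at least two covariates and a nondegenerate point where the direction switches. The signs on arbitrarily small leaves determine the effect near that point up to one scalar, and generically they determine it exactly (Theorem 5.4).

The third contribution covers the remaining cases. If the direction varies but is unknown, then under the rank condition the counterfactual means lie in explicit families with two or three parameters (Theorem 6.1). If the direction is the same in all subgroups, the model remains nonparametric, and we give its sharp bound (Theorem 6.2).

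These results measure the strength of an assumption. They do not contradict bounds that assume a direction only at each covariate value, or only on one fixed partition.

## 2. Related Literature Review

### 2.1. Partial Identification

Manski (1990) and Manski and Pepper (2000) derive the bounds from which we start, and De Haan and Leuven (2020) apply them to subgroups of Head Start participants. Lafférs (2013) points out that conditional and unconditional monotone selection are different assumptions. Semenova (2020) and Heiler (2022) let the direction of another monotonicity assumption, on sample selection, depend on covariates. These papers work at specified levels of conditioning. Trees (Athey and Imbens, 2016) and forest weights (Athey et al., 2019) make that level data dependent.

Our question resembles that of Roth and Sant'Anna (2023), who characterize parallel trends imposed under every monotone transformation of the outcome. We know of no earlier result that obtains point identification from the signs of selection bias across subgroups.

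### 2.2. Aggregation and Zero Crossings

Differences in means do not aggregate linearly, which is the source of Simpson's paradox (Good and Mittal, 1987; Cox and Wermuth, 2003). Recovery from signs *up to scale* is a familiar idea in binary choice (Manski, 1985) and in the study of zero crossings (Yuille and Poggio, 1985; Curtis and Oppenheim, 1987; Allen and Kon, 2014). Like Curtis and Oppenheim, we use the fact that polynomials with many common zeros share a factor. Here the nonlinearity of aggregation also fixes the scale.

The optimization problem behind Theorem 6.2 is that of Rayo and Segal (2010) and Kramkov and Xu (2019). The two-point inequality and the duality used there are essentially Lemma 3.1 and Theorem 3.2 of the latter. Our addition is to show that they describe an identified set, and we include short proofs.

## 3. Illustrative Example

Let $X$ be uniform on $[0,5]$, and let the average effect be constant within each of three types.

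| Type | Range of $X$ | Treated share | Treated mean | Control mean |
|---|---|---|---|---|
| 1 | $[0,2)$ | 1/4 | 10 | 12 |
| 2 | $[2,3)$ | 1/2 | 13 | 12 |
| 3 | $[3,5]$ | 3/4 | 13 | 15 |

Suppose selection has the sign of the observed difference. Type by type, this gives only $\theta_1\ge-2$, $\theta_2\le1$ and $\theta_3\ge-2$.

Now apply the rule to intervals. The observed difference is zero on each of $(1,3)$, $(2,4)$ and $(1,4)$, and small movements of an endpoint give it either sign. Each of these intervals therefore has average effect both at most and at least zero:
$$\theta_1+\theta_2=0,\qquad \theta_2+\theta_3=0,\qquad \theta_1+\theta_2+\theta_3=0 .$$
All three effects must vanish. The third equation is available only because the treated share differs across types.

## 4. Problem Formulation and the Setup

### 4.1. The Model

We observe a binary treatment $D$, an outcome $Y=Y(D)$ and covariates $X\in[0,1]^p$. The law of $X$ is arbitrary unless stated otherwise, and functions that agree almost surely are identified. Put
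$$e_1(x)=e(x)=P(D=1\mid X=x),\qquad e_0=1-e,$$
$$m_{dk}(x)=\mathbb E\big(Y(d)\mid D=k,X=x\big).$$
The data reveal $e$, $\mu_1=m_{11}$, $\mu_0=m_{00}$ and $\delta=\mu_1-\mu_0$. They place no restriction on $m_{10}$ and $m_{01}$, and hence none on the conditional average treatment effect $\theta=\sum_k e_k(m_{1k}-m_{0k})$.

**Assumption 4.1 (Overlap and Bounded Means).** *The functions $m_{dk}$ are bounded, and $\epsilon\le e\le1-\epsilon$ for some $\epsilon>0$.*

**Assumption 4.2 (Rank).** *The functions $e_0,\ e_1,\ e_0\mu_0,\ e_1\mu_1$ are linearly independent.*

Assumption 4.2 involves only observables. It says that $(e,e_0\mu_0,e_1\mu_1)(X)$ has a nonsingular covariance matrix.

### 4.2. Subgroups and Directions of Selection

A *subgroup* is a bounded measurable weight $w\ge0$ with $\mathbb Ew(X)>0$. Let $\mathcal A$ be the set of all subgroups. Write
$$w[g]=\mathbb E\big(w(X)g(X)\big),\qquad g(w)=w[g]/w[1].$$
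Thus $\theta(w)$ is the average effect in the subgroup and $e(w)$ is its treated share.

A *leaf* is a product of relatively open subintervals of $[0,1]$. Let $\mathcal F_x$ consist of the subgroups that are positive combinations of indicators of finitely many leaves containing $x$, and let $\mathcal F=\bigcup_x\mathcal F_x$. A forest whose trees place $x$ in leaves $R_1,R_2,\dots$ uses the weight $\sum_j 1_{R_j}/P(X\in R_j)$. Since trees may be repeated, such weights are dense in $\mathcal F_x$ up to scale.

The observed difference in means and its bias are
$$\Delta(w)=\frac{w[e_1\mu_1]}{w[e_1]}-\frac{w[e_0\mu_0]}{w[e_0]},\qquad S_\theta(w)=\Delta(w)-\theta(w).$$
Selection on the potential outcome $Y(d)$ is measured by
$$B_d(w)=\frac{w[e_1m_{d1}]}{w[e_1]}-\frac{w[e_0m_{d0}]}{w[e_0]} .$$
Monotone treatment selection is positive in $w$ if $B_0(w),B_1(w)\ge0$, and negative if both are at most zero. Since
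$$S_\theta(w)=e(w)B_0(w)+\big(1-e(w)\big)B_1(w),$$
positive selection gives $\theta(w)\le\Delta(w)$, and negative selection gives the reverse inequality.

Take any rule that assigns a direction to each $w\in\mathcal F$. If $\theta$ satisfies the resulting bounds, every other bounded function that satisfies them belongs to
$$\Theta(\theta)=\{\theta'\text{ bounded}:\ S_\theta(w)S_{\theta'}(w)\ge0\text{ for all }w\in\mathcal F\}.$$
Further assumptions, such as a known support for the outcome, can only remove candidates. We say that a function *takes both signs* if it takes a strictly positive and a strictly negative value.

## 5. Identification with a Known Direction

### 5.1. Forests

Call $\theta$ *exceptional* if, for some $\pi\in(0,1)$ and $c\in\mathbb R$, it equals
$$\theta_{\pi,c}=\frac{e_1(\mu_1-c)}{\pi}-\frac{e_0(\mu_0-c)}{1-\pi}.$$

**Theorem 5.1.** *Let Assumption 4.1 hold. Let $\theta$ be a bounded function such that $S_\theta$ takes both signs on $\mathcal F$.*

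*(i) The set $\Theta(\theta)$ is contained in a line through $\theta$.*

*(ii) If Assumption 4.2 holds and $\theta$ is not exceptional, then $\Theta(\theta)=\{\theta\}$.*

*Proof.* See Appendix 9.2. ■

**Remark 1.** The exception is necessary. For all $c$ below the ranges of $\mu_0$ and $\mu_1$,
$$S_{\theta_{\pi,c}}(w)=\big(\pi-e(w)\big)\left(\frac{w[e_1(\mu_1-c)]}{\pi\,w[e_1]}+\frac{w[e_0(\mu_0-c)]}{(1-\pi)\,w[e_0]}\right)$$
has the sign of $\pi-e(w)$. The signs therefore do not determine $c$.

The next result gives an identification formula and shows that it is stable. Let $\mathcal C$ be $\mathcal A$ or one of the cones $\mathcal F_x$. A *crossing* is a subgroup in $\mathcal C$ that is an $L^1$ limit both of subgroups in $\mathcal C$ with $S_\theta>0$ and of subgroups in $\mathcal C$ with $S_\theta<0$.

**Theorem 5.2.** *Let Assumptions 4.1 and 4.2 hold. Let $\theta$ be bounded and not exceptional, and let $S_\theta$ take both signs on $\mathcal C$. There is a constant $K$, depending only on $\theta$, $\mathcal C$ and the observed distribution, with the following properties.*

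*(i) Every $w\in\mathcal C$ with $w[1]=1$ can be written as $\sum_{i=0}^5a_iz_i$, where the $z_i$ are crossings, $z_i[1]=1$ and $\sum_i|a_i|\le K$. Consequently*
$$\theta(w)=\sum_{i=0}^5a_i\,\Delta(z_i).$$

*(ii) For bounded $\theta'$, let $V$ be the supremum of $|S_{\theta'}(w)|$ over all $w\in\mathcal C$ with $S_\theta(w)S_{\theta'}(w)<0$, with $V=0$ if there are none. Then*
$$\sup_{w\in\mathcal C}|\theta'(w)-\theta(w)|\le KV .$$

*(iii) Given $w\in\mathcal C$ and $M,\eta>0$, there are at most twelve subgroups in $\mathcal C$ such that $|\theta'(w)-\theta(w)|\le\eta$ whenever $|\theta'|\le M$ and $S_\theta S_{\theta'}\ge0$ on these subgroups.*

*Proof.* See Appendix 9.3. ■

If $S_\theta$ takes both signs on $\mathcal F$, it does so on some $\mathcal F_x$ (Lemma 9.1). Every $\mathcal F_x$ contains $w=1$, so the theorem covers the population average effect. For $\mathcal C=\mathcal A$, the left side in (ii) is $\|\theta'-\theta\|_\infty$.

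The rule of Nareklishvili (2022), applied to a subgroup, asserts that
$$\theta(w)\le\Delta(w)\ \text{ if }\Delta(w)\ge0,\qquad \theta(w)\ge\Delta(w)\ \text{ if }\Delta(w)<0. \tag{5.1}$$

**Corollary 5.3.** *Let Assumptions 4.1 and 4.2 hold, and let $\Delta$ take both signs on $\mathcal F$. Then (5.1) holds for all $w\in\mathcal F$ if and only if $\theta=0$. The supremum over $\mathcal A$ of the amount by which (5.1) fails is at least $\|\theta\|_\infty/K$, where $K$ depends only on the observed distribution.*

*Proof.* The zero function has bias $\Delta$, satisfies (5.1), and is not exceptional by Assumption 4.2. Apply Theorems 5.1 and 5.2(ii) to it, with the true effect as $\theta'$. ■

**Remark 2.** Adjusting for the propensity score does not restore a nonparametric model. It replaces $\Delta(w)$ by $\delta(w)$, so that the bias has the sign of the linear form $w[\delta-\theta]$. If this form takes both signs on $\mathcal F$, Lemma 9.1(iii) shows that every candidate satisfies $\delta-\theta'=\lambda(\delta-\theta)$ for a scalar $\lambda\ge0$.

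### 5.2. Single Trees

We now restrict attention to leaves, and only to very small ones. Let $b=\delta-\theta$ be the pointwise bias. Subscripts on $b$ denote partial derivatives.

**Assumption 5.1 (Smooth Switching Point).** *We have $p\ge2$, and $X$ has a density $f$. Near an interior point $x^0$, the functions $f,e,\mu_0,\mu_1,\theta$ are $C^\infty$ and $f>0$. Moreover, $b(x^0)=0$ and $b_j(x^0)\ne0$ for all $j$.*

Define
$$\psi=\log\frac{e}{1-e},\qquad q=(1-e)\nabla\mu_1+e\nabla\mu_0,\qquad \omega_j=\partial_j\log f+\frac{q_j\,\partial_j\psi}{b_j},$$
$$\chi=\frac{b_{11}}{b_1^2}+\frac{b_{22}}{b_2^2}-\frac{3b_{12}}{b_1b_2}-\frac{\omega_1}{b_1}-\frac{\omega_2}{b_2}.$$
Call $\theta'$ a *local candidate* if it is $C^\infty$ near $x^0$ and $S_\theta S_{\theta'}\ge0$ on all leaves inside some neighborhood of $x^0$. Say that $\theta$ is *locally identified* if every local candidate equals $\theta$ near $x^0$.

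**Theorem 5.4.** *Let Assumptions 4.1 and 5.1 hold, and let $\chi(x^0)\ne0$.*

*(i) As $\theta'$ ranges over the local candidates, the germs of $\theta'-\theta$ at $x^0$ span a space of dimension at most one.*

*(ii) Let $\omega=\sum_j\omega_j\,dx_j$. If $p\ge3$ and $d\omega\wedge db\ne0$ at $x^0$, then $\theta$ is locally identified.*

*(iii) Suppose $q_1b_2\ne q_2b_1$ at $x^0$. Keep $f,\mu_0,\mu_1,\theta$ fixed, and replace $\psi$ by $\psi+\zeta\,b^2(x_1-x_1^0)^2$. Then $\theta$ is locally identified for every $\zeta\in\mathbb R$, with at most one exception.*

*Proof.* See Appendix 9.4. ■

Part (iii) is the sense in which identification is generic. If $\theta$ and the candidates are real analytic on $(0,1)^p$, local identification is global. Taking $\theta=0$ gives the counterpart of Corollary 5.3 for leaves.

**Remark 3.** Some conditions are needed. If $e$ is constant, $\theta-b$ is a local candidate. If in addition $f$ is constant and $b$ is affine, then $\chi=0$ and $\theta-b^k$ is a local candidate for every odd $k$.

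## 6. Unknown and Constant Directions

### 6.1. Unknown Direction

One might assume that selection is monotone in each subgroup without saying in which direction. This is the restriction $B_0B_1\ge0$. Imposed only at each covariate value, it is compatible with every bounded $\theta$. Imposed on $\mathcal F$, it is much stronger.

**Theorem 6.1.** *Under Assumptions 4.1 and 4.2, $B_0B_1\ge0$ on $\mathcal F$ if and only if at least one of the following holds.*

*(a) Selection is positive on all of $\mathcal F$, or negative on all of $\mathcal F$.*

*(b) There are $\lambda>0$ and $c\in\mathbb R$ with $m_{1k}=c+\lambda m_{0k}$ for $k=0,1$.*

*(c) There are $\lambda>0$ and $c_0,c_1\in\mathbb R$ with*
$$e_0(m_{d0}-c_d)=\lambda\,e_1(m_{d1}-c_d),\qquad d=0,1,$$
*and the functions $\mu_0-c_0$ and $\mu_1-c_1$ are both nonnegative or both nonpositive.*

*Proof.* See Appendix 9.5. ■

In cases (b) and (c), the data and two or three scalars determine both counterfactual regression functions.

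### 6.2. Constant Direction

Finally, let selection be positive in every subgroup. The negative case follows by changing the sign of $Y$. Put $a_1=\mu_1$, $a_0=-\mu_0$ and
$$v_k=e_{1-k}/e_k,\qquad \varphi_k=v_k(m_{k1}-m_{k0}),$$
$$\ell_k(x,x')=\sqrt{\max\big\{0,\ (v_k(x)-v_k(x'))(a_k(x)-a_k(x'))\big\}} .$$
Inequalities between pairs are required for all $x,x'$ outside a null set.

**Theorem 6.2.** *Let Assumption 4.1 hold.*

*(i) $B_k\ge0$ on $\mathcal A$ if and only if $\varphi_k\ge0$ and $\sqrt{\varphi_k(x)}+\sqrt{\varphi_k(x')}\ge\ell_k(x,x')$.*

*(ii) Assume $B_0,B_1\ge0$ on $\mathcal A$, and impose no known support for the outcome. The identified set for $\mathbb E\theta(X)$ is $(-\infty,\bar\theta]$, where*
$$\bar\theta=\mathbb E\delta-\sum_{k=0}^1\min\big\{\mathbb E(e_k\rho^2):\ \rho\ge0,\ \rho(x)+\rho(x')\ge\ell_k(x,x')\big\}.$$

*(iii) If $X$ has no atoms, then, with $\Pi$ ranging over finite measurable partitions,*
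$$\bar\theta=\inf_\Pi\sum_{R\in\Pi}P(X\in R)\,\mathbb E(Y\mid D=1,X\in R)-\sup_\Pi\sum_{R\in\Pi}P(X\in R)\,\mathbb E(Y\mid D=0,X\in R).$$

*Proof.* See Appendix 9.6. ■

Positive selection at each covariate value gives the bound $\mathbb E\delta$. By (ii), $\bar\theta$ is strictly smaller unless $e$ is comonotone with both $\mu_0$ and $\mu_1$. By (iii), searching over partitions, one for each treatment arm, approaches the sharp bound.

## 7. Conclusion and Future Directions

A direction of selection that varies across subgroups looks like a relaxation of monotone treatment selection. Under our conditions, imposing it on every subgroup that a forest can form makes it a parametric restriction. A known varying direction leaves at most one free parameter and typically none. An unknown varying direction leaves at most three.

We have not proved an analogue of Theorem 6.1 for single leaves. It would also be useful to know how fast the identified set shrinks when directions are imposed only on the leaves of a given growing forest.

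## 8. Notation

In the proofs, $G$ is a finite-dimensional space of bounded functions of $X$ that contains $e_0$ and $e_1$, and $G^*$ is its dual. A subgroup $w$ defines $\Lambda w\in G^*$ by $g\mapsto w[g]$. Each $g\in G$ defines a linear form $L_g$ on $G^*$ with $L_g(\Lambda w)=w[g]$, and every linear form arises in this way. The interior of the convex cone $\Lambda\mathcal F_x$ is denoted by $U_x$.

## 9. Appendix

### 9.1. Two Lemmas

**Lemma 9.1.** *(i) For every $x$, the cone $\Lambda\mathcal F_x$ spans $G^*$. Hence $U_x$ is nonempty and dense in it.*

*(ii) A polynomial that takes both signs on $\Lambda\mathcal F$ takes both signs on some $U_x$.*

*(iii) If a linear form $L$ takes both signs on $\Lambda\mathcal F$, and a linear form $L'$ satisfies $LL'\ge0$ there, then $L'$ is a nonnegative multiple of $L$.*

*Proof.* (i) Suppose $w[g]=0$ on $\mathcal F_x$. On axis $j$, consider the intervals $[0,t]$ with $t<x_j$, the intervals $[0,t)$ with $t>x_j$, and $[0,1]$. Their indicators are linear combinations of indicators of relatively open intervals containing $x_j$. Hence $g$ integrates to zero over all products of such intervals. These products form a $\pi$-system that contains the cube and generates the Borel sets, so $g=0$.

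(ii) Let $E_+$ and $E_-$ be the sets of $x$ for which the polynomial takes a positive, respectively negative, value on $\Lambda\mathcal F_x$. Both are nonempty. They are open, because a weight in $\mathcal F_x$ belongs to $\mathcal F_{x'}$ for all $x'$ near $x$. They cover the cube, because a nonzero polynomial cannot vanish on $U_x$. The cube is connected, so they intersect. Now use the density of $U_x$.

(iii) By (ii), the hyperplane $\{L=0\}$ meets some $U_x$. By continuity $L'$ vanishes on the intersection, so it is a multiple of $L$. The sign condition makes the multiple nonnegative. ■

Now let $G$ also contain $e_0\mu_0$, $e_1\mu_1$ and $\theta$, and put $n=\dim G$. The cubic form
$$C=\big(L_{e_1\mu_1}L_{e_0}-L_{e_0\mu_0}L_{e_1}\big)\big(L_{e_0}+L_{e_1}\big)-L_\theta L_{e_0}L_{e_1}$$
satisfies $C(\Lambda w)=w[e_0]\,w[e_1]\,w[1]\,S_\theta(w)$. Along a segment in $\mathcal C$, the sign of $S_\theta$ is therefore that of a polynomial. If the endpoints have opposite strict signs, this polynomial has a root of odd multiplicity, so the segment contains a crossing. At every crossing, $S_\theta=0$ by continuity.

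Suppose $w_1,w_2\in\mathcal C$ satisfy $S_\theta(w_1)>0>S_\theta(w_2)$. Their images under $\Lambda$ are not proportional. By Lemma 9.1(i) we can add $w_3,\dots,w_n\in\mathcal C$ so that the $\Lambda w_i$ form a basis of $G^*$. Let $W$ be the span of the $w_i$, which $\Lambda$ identifies with $G^*$. Let $O\subset\mathcal C$ be the open cone in $W$ of their strictly positive combinations.

**Lemma 9.2.** *Suppose $g\in G$ is nonzero and $z[g]=0$ for every crossing $z\in O$.*

*(i) The crossings in $O$ include a nonempty relatively open subset of the hyperplane $\{L_g=0\}$.*

*(ii) Under Assumption 4.2, $\theta$ is exceptional.*

*Proof.* (i) Choose $u_+,u_-\in O$ with $S_\theta(u_+)>0>S_\theta(u_-)$, and put $v=u_+-u_-$. For every $u\in W$ near $u_-$, the segment from $u$ to $u+v$ lies in $O$ and contains a crossing. If $v[g]=0$, then $u[g]=0$ on an open subset of $W$, which forces $g=0$. Thus $v[g]\ne0$, and the crossing is the projection of $u$ along $v$ onto the hyperplane. This projection is an open map.

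(ii) By (i), $C$ vanishes on the hyperplane, so $L_g$ divides $C$. Modulo $L_{e_0}$ we have $C=-L_{e_0\mu_0}L_{e_1}^2$, which is nonzero by Assumption 4.2. Unique factorization gives
$$g\in\operatorname{span}(e_0,e_1)\cup\operatorname{span}(e_0,e_0\mu_0).$$
Working modulo $L_{e_1}$ gives in the same way
$$g\in\operatorname{span}(e_0,e_1)\cup\operatorname{span}(e_1,e_1\mu_1).$$
Assumption 4.2 now implies $g\in\operatorname{span}(e_0,e_1)$. Since $z[g]=0$ for some subgroup $z$, the function $g$ is a multiple of $e-\pi$ with $\pi=e(z)\in(0,1)$.

On the hyperplane we have $L_{e_1}=\pi L_1$ and $L_{e_0}=(1-\pi)L_1$, where $L_1$ is the form of the constant function. There,
$$0=C=\pi(1-\pi)\,L_1^2\,L_{\theta_{\pi,0}-\theta}.$$
The form $L_1$ does not vanish identically on the hyperplane. Hence $\theta-\theta_{\pi,0}$ is a multiple of $e-\pi$, that is, $\theta=\theta_{\pi,c}$ for some $c$. ■

### 9.2. Theorem 5.1

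*Proof.* Let $\theta',\theta''\in\Theta(\theta)$ with $\theta'\ne\theta$, and include both in $G$. By Lemma 9.1(ii), $S_\theta$ takes both signs on some cone $\mathcal C=\mathcal F_x$. At a crossing $z$, continuity gives $S_\theta(z)=S_{\theta'}(z)=S_{\theta''}(z)=0$. Therefore
$$z[\theta'-\theta]=z[\theta''-\theta]=0 .$$
Apply Lemma 9.2 with $g=\theta'-\theta$. By its first part, $L_{\theta''-\theta}$ vanishes on $\{L_g=0\}$, so $\theta''-\theta$ is a multiple of $g$. This proves (i). By its second part, under Assumption 4.2 such a $\theta'$ can exist only if $\theta$ is exceptional. This proves (ii). ■

### 9.3. Theorem 5.2

*Proof.* (i) Take $G=\operatorname{span}(e_0,e_1,e_0\mu_0,e_1\mu_1,\theta)$, so that $n\le5$. By Lemma 9.2(ii), the crossings in $O$ span $W$. Fix a basis $z_1,\dots,z_n$ of $W$ consisting of crossings.

The set $\{\Lambda w:w\in\mathcal C,\ w[1]=1\}$ is bounded. By homogeneity and continuity of $C$, there is a single $t_*>0$ such that
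$$S_\theta(w+t_*w_1)>0>S_\theta(w+t_*w_2)$$
for all such $w$. Hence $z_0=w+t_*\big(tw_1+(1-t)w_2\big)$ is a crossing for some $t\in(0,1)$. Expanding $w_1$ and $w_2$ in the fixed basis expresses $w$ through $z_0,\dots,z_n$. The coefficients and $z_0[1]$ are bounded uniformly in $w$. Rescale each $z_i$ to have $z_i[1]=1$, and add a zero term if $n=4$. The formula for $\theta(w)$ follows from $\theta(z_i)=\Delta(z_i)$.

(ii) We have $S_{\theta'}\ge-V$ where $S_\theta>0$, and $S_{\theta'}\le V$ where $S_\theta<0$. At a crossing $z$, it follows that $|\theta'(z)-\theta(z)|=|S_{\theta'}(z)|\le V$. Now apply the decomposition in (i).

(iii) The functions $S_{\theta'}$ with $|\theta'|\le M$ are equicontinuous in $L^1$ at each $z_i$. Choose $z_i^+,z_i^-\in\mathcal C$ with $S_\theta(z_i^+)>0>S_\theta(z_i^-)$, so close to $z_i$ that all these functions change by at most $\eta/K$. The sign restrictions at $z_i^+$ and $z_i^-$ give $|S_{\theta'}(z_i)|\le\eta/K$. Apply (i) again. ■

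### 9.4. Theorem 5.4

*Proof.* Translations, rescalings and reflections of individual coordinates preserve boxes and the hypotheses. We may therefore take $x^0=0$ and $b_j(0)=1$ for all $j$.

Write
$$A_g(c,h)=2^{-p}\int_{[-1,1]^p}g(c_1+h_1u_1,\dots,c_p+h_pu_p)\,du$$
for the average of $g$ over the box with center $c$ and half-widths $h$. The bias on this box is
$$\Gamma=\frac{A_{fe_1\mu_1}}{A_{fe_1}}-\frac{A_{fe_0\mu_0}}{A_{fe_0}}-\frac{A_{f\theta}}{A_f}.$$
It is smooth near the origin and even in each $h_j$. From $A_g=g(c)+\frac16\sum_jh_j^2\,\partial_j^2g(c)+O(|h|^4)$ we obtain
$$\Gamma(c,h)=b(c)+\frac13\sum_jh_j^2\Big(\frac12b_{jj}+b_j\omega_j\Big)(c)+O(|h|^4). \tag{9.1}$$

Near the origin, $\Sigma=\{\Gamma=0\}$ is a smooth hypersurface across which $\Gamma$ changes sign, and its points with all $h_j\ne0$ are dense in it. If $\theta'$ is a local candidate, then $S_{\theta'}$ vanishes at these points. Thus $g=f(\theta'-\theta)$ satisfies
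$$A_g=0\quad\text{on }\Sigma\text{ near the origin}. \tag{9.2}$$
Let $\mathcal N$ be the vector space of smooth germs that satisfy (9.2).

*Step 1: an equation along the switching surface.* Let $g\in\mathcal N$. Setting $h=0$ shows that $g$ vanishes on $Z=\{b=0\}$, so $g=\gamma b$ with $\gamma$ smooth.

Fix a point of $Z$. Let $h_j$ be the only nonzero half-width, and shift the center by $t$ along axis $j$. By (9.1), the box lies in $\Sigma$ for
$$t=-\frac{h_j^2}{3}\Big(\frac{b_{jj}}{2b_j}+\omega_j\Big)+O(h_j^4).$$
On $Z$ we have $\partial_jg=\gamma b_j$ and $\partial_j^2g=\gamma b_{jj}+2b_j\partial_j\gamma$. Hence
$$0=A_g=\frac{h_j^2}{3}\,b_j\,(\partial_j\gamma-\gamma\omega_j)+O(h_j^4),$$
and therefore
$$d\gamma=\gamma\,\omega\quad\text{at points of }Z. \tag{9.3}$$
If $\gamma(0)=0$, integrating (9.3) along curves in $Z$ gives $\gamma=0$ on $Z$ near the origin. Then $g$ and $\nabla g$ both vanish there.

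*Step 2: continuation away from the surface.* Set $h_j=0$ for $j\ge3$, treat $x_3,\dots,x_p$ as parameters, and write $(s,t)=(x_1,x_2)$. Describe a rectangle by its endpoints $s_0,s_1,t_0,t_1$. Then $\Sigma$ is a graph $s_1=\sigma(s_0,t_0,t_1)$, and these three partial derivatives of $\sigma$ equal $-1$ at the origin.

Put $I(s,t_0,t_1)=\int_{t_0}^{t_1}g(s,t)\,dt$. Equation (9.2) gives $\int_{s_0}^{\sigma}I\,ds=0$. Differentiating in $t_1$ and then in $t_0$ yields, at $s=\sigma$,
$$I_s+\kappa I+\alpha\,g(s,t_1)-\beta\,g(s,t_0)=0,$$
where $\alpha=1/\sigma_{t_1}$, $\beta=1/\sigma_{t_0}$ and $\kappa=\alpha\beta\,\sigma_{t_0t_1}$.

Now use $(s,t_0,t_1)$ as coordinates on $\Sigma$, and let $\partial_0,\partial_1$ denote derivatives in $t_0,t_1$ at fixed $s$. Applying $\partial_0\partial_1$ removes $I_s$ and gives
$$\begin{aligned}
&(\partial_0\alpha)\,g_t(s,t_1)+(\partial_0\partial_1\alpha+\partial_0\kappa)\,g(s,t_1)+(\partial_0\partial_1\kappa)\,I\\
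&\qquad=(\partial_1\beta)\,g_t(s,t_0)+(\partial_0\partial_1\beta+\partial_1\kappa)\,g(s,t_0).
\end{aligned}\tag{9.4}$$

We compute the leading coefficient at the origin. We have $\alpha=-\Gamma_{s_1}/\Gamma_{t_1}$, and $\Gamma_{s_1}=\Gamma_{t_1}=1/2$ there. The derivative $\partial_0$ moves $(s_0,t_0)$ in the direction $(-1,1)$. It therefore moves $c$ in the direction $(-\frac12,\frac12)$ and $h$ in the direction $(\frac12,-\frac12)$. By (9.1),
$$\partial_0\Gamma_{s_1}=-\tfrac16b_{11}+\tfrac14b_{12}+\tfrac16\omega_1,\qquad \partial_0\Gamma_{t_1}=\tfrac16b_{22}-\tfrac14b_{12}-\tfrac16\omega_2 .$$
Thus $\partial_0\alpha=2(\partial_0\Gamma_{t_1}-\partial_0\Gamma_{s_1})=\chi(0)/3\ne0$.

Suppose $\gamma(0)=0$. For each small $s$ and each small value of the parameters, choose $t_0$ so that the corresponding point lies in $Z$. By Step 1, the right side of (9.4) vanishes. Equation (9.4) is then a nonsingular homogeneous linear differential equation of second order for $t_1\mapsto I$, with zero initial data at $t_1=t_0$. Hence $g=0$ near the origin.

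The map $g\mapsto\gamma(0)$ is therefore injective on $\mathcal N$, which proves (i). If $\mathcal N\ne\{0\}$, then (9.3) shows that $\omega$ restricts on $Z$ to $d\log|\gamma|$. This restriction is closed, so $d\omega\wedge db=0$ at the origin. This proves (ii).

*Step 3: two facts about polynomials.* Put $y=s+t$ and $P=y^2s^2$. For a polynomial $R(s,t)$, define
$$TR(r,h_1,h_2)=A_R\big((r,-r),(h_1,h_2)\big).$$
The linear map $T$ preserves degrees of homogeneity. It satisfies $\partial_rTR=T\partial R$, where $\partial=\partial_s-\partial_t$.

*(a) If $R$ is homogeneous and $TR=0$, then $R$ is a multiple of an odd power of $y$.*

Write $R$ as a polynomial in $y$ and $s$, of degree $j$ in $s$. Note that $Ty^k\ne0$ for even $k$, which settles the case $j=0$. Suppose $j\ge1$. Then $\partial^{j-1}R=y^k(as+a't)$ with $a\ne a'$, and both this polynomial and $\partial^jR=(a-a')y^k$ lie in the kernel of $T$. Hence $k$ is odd. Evaluating $T\partial^{j-1}R$ at $r=h_2=0$ gives $a=0$, and evaluating it at $r=h_1=0$ gives $a'=0$. This is a contradiction.

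*(b) The polynomial $r\,TP$ is not in the image of $T$.*

The polynomial $TP$ equals $r^2(h_1^2+h_2^2)/3$ plus a function of $h$ alone. If the image contained $r\,TP$, it would contain
$$\partial_r(r\,TP)-TP=\tfrac23r^2(h_1^2+h_2^2).$$
Suppose this equals $TR$ for a quartic form $R$. Setting $r=0$ shows that $R=as^3t+a'st^3$. But then
$$TR=-(a+a')r^4-r^2(ah_1^2+a'h_2^2).$$
Matching coefficients requires both $a=a'=-2/3$ and $a+a'=0$, which is impossible.

*Step 4: proof of (iii).* The perturbation vanishes to fourth order, so it changes neither $\chi(0)$ nor $q(0)$. Suppose two values $\zeta\ne\tilde\zeta$ admit nonzero solutions $g,\tilde g$ of (9.2). By Step 2 we may normalize $\gamma(0)=\tilde\gamma(0)=1$. Put $u=\tilde g-g$. Work in the plane $x_3=\dots=x_p=0$, and write $O_k$ for a term that vanishes to order $k$ at the origin.

The two log odds differ by $\xi P+O_5$ for some $\xi\ne0$. So $fe_1$ is multiplied by $1+e_0(0)\xi P+O_5$, and $fe_0$ by $1-e_1(0)\xi P+O_5$. Multiplying a weight by a factor changes the weighted mean of a function by its covariance with the factor, divided by the mean of the factor. Consequently, with $q=q(0)$,
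$$\tilde\Gamma-\Gamma=\xi\big(A_{(q\cdot x)P}-(q\cdot c)A_P\big)+O_6 . \tag{9.5}$$

In particular $\tilde\Gamma-\Gamma=O_5$. Thus $\alpha$ and $\beta$ change by $O_4$, and $\kappa$ changes by $O_3$. Subtract the two versions of (9.4) at $s=t_0=0$. Since $g(0)=\tilde g(0)=0$ and $g_t(0)=\tilde g_t(0)=1$, we get
$$(\partial_0\alpha)\,u_t(0,t)+(\partial_0\partial_1\alpha+\partial_0\kappa)\,u(0,t)+(\partial_0\partial_1\kappa)\int_0^tu(0,t')\,dt'=O(t^3).$$
As $u(0)=0$ and $\partial_0\alpha\ne0$, it follows that
$$u(0,t)=O(t^4). \tag{9.6}$$

Because $A_g$ vanishes on $\Sigma$, we have $A_g=H\Gamma$ with $H$ smooth and $H(0)=1$. On $\tilde\Sigma=\{\tilde\Gamma=0\}$, therefore,
$$A_u=H(\tilde\Gamma-\Gamma). \tag{9.7}$$
Parametrize $\tilde\Sigma$ by $(r,h_1,h_2)$, with $c=(r,-r+O_2)$. If $u_m$ is the first nonzero homogeneous Taylor term of $u$, then $A_u=Tu_m+O_{m+1}$ on $\tilde\Sigma$. If $m\le4$, (9.7) gives $Tu_m=0$. By fact (a), $u_m$ is then a nonzero multiple of $y$ or $y^3$, which contradicts (9.6).

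Hence $u=O_5$. Comparing terms of degree five in (9.5) and (9.7) gives
$$Tu_5=\xi\,T\big((q\cdot x)P\big)-\xi\,(q_1-q_2)\,r\,TP .$$
In our coordinates the hypothesis of (iii) reads $q_1\ne q_2$, so this contradicts fact (b). ■

### 9.5. Theorem 6.1

We use the following elementary fact about quadratic forms.

**Lemma 9.3.** *Let $Q,Q'$ be quadratic forms with $QQ'\ge0$ on an open convex set $U$ on which $Q$ takes both signs. Then either $Q'$ is a multiple of $Q$, or the two forms share a linear factor that vanishes at a point of $U$.*

*Proof.* Choose two points of $U$ at which $Q$ has opposite signs, and whose difference $v$ satisfies $Q(v)\ne0$. Use linear coordinates $(y,t)$, with $t$ along $v$. For all $y$ in an open set, $Q(y,\cdot)$ changes sign at a point $(y,t(y))\in U$, and $Q'$ must vanish there.

Write $Q'-\frac{Q'(v)}{Q(v)}Q=tM(y)+N(y)$, and suppose this is not zero. Then $M\ne0$, and the rational function $-N/M$ is a root of $Q$ as a polynomial in $t$. The leading coefficient of that polynomial is a nonzero constant, so the rational root theorem shows that $N/M$ is a polynomial. By homogeneity it is linear. The form $t+N/M$ is the required factor. ■

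*Proof of Theorem 6.1.* Case (a) is clearly sufficient. In case (b), $B_1=\lambda B_0$. In case (c),
$$B_d(w)=\frac{w[e_1(m_{d1}-c_d)]}{w[e_1]}\Big(1-\lambda\frac{w[e_1]}{w[e_0]}\Big),$$
and the first factors have the same sign for $d=0,1$.

For necessity, let $G$ be spanned by the functions $e_k$ and $e_km_{dk}$. Define
$$Q_{a,a'}=L_{e_1a}L_{e_0}-L_{e_0a'}L_{e_1},\qquad Q_d=Q_{m_{d1},m_{d0}} .$$
Then $Q_d(\Lambda w)$ has the sign of $B_d(w)$. We claim that
$$Q_{a,a'}=(\alpha L_{e_0}-\beta L_{e_1})L_g\ \Longrightarrow\ e_1(a-c)=\alpha g\ \text{ and }\ e_0(a'-c)=\beta g\ \text{ for some }c\in\mathbb R. \tag{9.8}$$
Indeed, the hypothesis reads $L_{e_0}L_{e_1a-\alpha g}=L_{e_1}L_{e_0a'-\beta g}$, and $L_{e_0}$ and $L_{e_1}$ are not proportional.

Neither $\mu_0$ nor $\mu_1$ is constant, by Assumption 4.2. So (9.8) with $g=0$ shows that $Q_0$ and $Q_1$ are nonzero. Their product is then positive somewhere on $\Lambda\mathcal F$. If neither takes both signs on $\Lambda\mathcal F$, we obtain (a).

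Otherwise, Lemma 9.3 applies on some $U_x$. If $Q_1=\lambda Q_0$, then $\lambda>0$, and (9.8) applied to $Q_1-\lambda Q_0$ gives (b).

It remains to consider $Q_d=LM_d$ for $d=0,1$, where the linear form $L$ vanishes at a point of $U_x$. Both $Q_d$ vanish on the subspace $\{L_{e_0}=L_{e_1}=0\}$. Hence either $L$, or both $M_0$ and $M_1$, lie in the span of $L_{e_0}$ and $L_{e_1}$.

In the second case write $L=L_g$. By (9.8), $e_1(\mu_1-c_1)$ and $e_0(\mu_0-c_0)$ are both multiples of $g$ for some constants $c_0,c_1$. This contradicts Assumption 4.2.

In the first case we may scale $L$ to be $L_{e_0}-\lambda L_{e_1}$, with $\lambda>0$ because $L$ vanishes at a subgroup. Then (9.8) gives the identities in (c), together with
$$M_1=L_{e_1(\mu_1-c_1)},\qquad M_0=\lambda^{-1}L_{e_0(\mu_0-c_0)} .$$
We have $M_0M_1\ge0$ on every $U_x$, and hence on $\Lambda\mathcal F$. These two forms are linearly independent by Assumption 4.2. By Lemma 9.1(iii), neither takes both signs, so they share one sign on $\Lambda\mathcal F$. A function with a nonnegative integral over every leaf is nonnegative almost surely. This gives the sign condition in (c). ■

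### 9.6. Theorem 6.2

*Proof.* Fix $k$ and write $v,a,\varphi$ for $v_k,a_k,\varphi_k$. For a subgroup $w$, let $\nu_w$ be the law of $X$ reweighted by $we_k$. Put $J(0)=0$ and
$$J(w)=w[e_k]\operatorname{Cov}_{\nu_w}(v,a)=w[a]-w[1]\,\frac{w[e_ka]}{w[e_k]} . \tag{9.9}$$
Direct substitution gives $w[e_{1-k}]B_k(w)=w[e_k\varphi]-J(w)$. Thus $B_k\ge0$ on $\mathcal A$ if and only if
$$\mathbb E_{\nu_w}\varphi\ge\operatorname{Cov}_{\nu_w}(v,a)\quad\text{for all }w\in\mathcal A. \tag{9.10}$$

(i) Every two-point distribution on the support of $(v,a,\varphi)(X)$ is a weak limit of laws of this vector under measures $\nu_w$. So (9.10) implies that, for $x,x'$ outside a null set and all $t\in[0,1]$,
$$t\varphi(x)+(1-t)\varphi(x')\ge t(1-t)\big(v(x)-v(x')\big)\big(a(x)-a(x')\big). \tag{9.11}$$
Taking $t=1$ gives $\varphi\ge0$. Dividing by $t(1-t)$ and taking the infimum over $t\in(0,1)$ shows that (9.11) is equivalent to the stated condition.

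Conversely, assume (9.11) and fix $w$. Put $\bar v=\mathbb E_{\nu_w}v$ and $\phi=\varphi-(v-\bar v)a$. We must show that $\mathbb E_{\nu_w}\phi\ge0$. This is clear if $v$ is constant under $\nu_w$. Otherwise, for $v(x)>\bar v>v(x')$, choose $t$ so that $tv(x)+(1-t)v(x')=\bar v$. Then (9.11) becomes
$$\frac{\phi(x)}{v(x)-\bar v}\ge\frac{\phi(x')}{v(x')-\bar v}.$$
Some constant $c$ lies between all the left sides and all the right sides. Also $\phi\ge0$ where $v=\bar v$. Hence $\phi\ge c(v-\bar v)$ almost surely, and integration gives (9.10).

(ii) We have $\mathbb E\theta=\mathbb E\delta-\sum_k\mathbb E(e_k\varphi_k)$, and $\varphi_0$ and $\varphi_1$ can be chosen separately. For bounded $u\ge0$, let $N(u)$ be the supremum of $\sum_jJ(w_j)$ over finite decompositions $u=\sum_jw_j$ into nonnegative weights. Every $\varphi$ that satisfies (9.10) has $\mathbb E(e_k\varphi)\ge N(1)$. We show that equality is attained.

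The derivative of $J$ at $w$ in a direction $z$ is $z[e_k(v-\bar v)(a-\bar a)]$, where $\bar a=\mathbb E_{\nu_w}a$. Hence $J$ is Lipschitz in $L^1$. So is $N$, because two weights can be decomposed with the same partition of unity. Also, $N$ is superadditive and positively homogeneous, and therefore concave.

The constant $1$ is interior to the nonnegative cone of $L^\infty$, so $N$ has a supergradient there. By the Lipschitz bound in $L^1$, this supergradient has the form $z\mapsto z[e_k\varphi^*]$ with $\varphi^*$ bounded. Homogeneity gives
$$\mathbb E(e_k\varphi^*)=N(1),\qquad w[e_k\varphi^*]\ge N(w)\ge J(w).$$
Thus $\varphi^*$ is feasible and optimal. By (i), $N(1)$ equals the minimum in the statement, with $\rho=\sqrt{\varphi^*}$. Allowing unbounded $\rho$ changes nothing, since $\rho$ can be truncated at $\sup\ell_k$. Adding nonnegative constants to $\varphi^*$ attains every value of $\mathbb E\theta$ below $\bar\theta$.

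(iii) We use the theorem of Dvoretzky et al. (1951). Given finitely many atomless finite signed measures and a finite measurable partition of unity, there is a measurable partition whose cells have the same integrals under all these measures. By (9.9), therefore,
$$N(1)=\mathbb Ea_k-\inf_\Pi\sum_{R\in\Pi}P(X\in R)\,\mathbb E\big(a_k(X)\mid D=k,X\in R\big).$$
Sum over $k$ and use $a_0+a_1=\delta$. ■
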